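# On the Depth of Local Optimums in K-Means: Simulated Annealing Is an Approximation Scheme in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

*The $k$-means algorithm cannot leave a region whose boundary costs more than its current centers. We ask how high such a boundary can be around a bad solution. Fix the dimension $d$ and an accuracy $\epsilon$. For every data set and every $k$ we identify a scale $\lambda\le \mathrm{OPT}$, which is $O(\mathrm{OPT}/k)$ whenever halving $k$ raises the optimal cost by at most a constant factor. We prove that every center set either costs at most $(1+\epsilon)\mathrm{OPT}$ after one $k$-means iteration, or can be improved by $\Omega(\lambda)$ by moving $O(1)$ centers continuously while the cost rises by only $O(\lambda)$. As a consequence, simulated annealing that moves one center by one grid step at a time, with one $k$-means iteration evaluated per temperature, finds a $(1+\epsilon)$-approximation with high probability. It uses exactly $k$ centers, starts anywhere on the grid, and needs no separation or distributional assumption. On integer data its expected time is polynomial in the number of points and the coordinate range, and a standard rounding removes the dependence on the range. The degree of the polynomial depends on $d$ and $\epsilon$ and is large.*

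## 1 Introduction

The $k$-means algorithm [15] only ever lowers its cost, so it can stop at a solution far from optimal. The usual remedy is to restart it many times. Zhang, Dai and Tung [21] observed that a run can never cross the boundary of a *maximal region*, that is, a region around the current centers whose boundary is more expensive than they are. They used this to bound the final cost from below and to abandon bad runs early.

Pruning makes a failed run cheaper, but it does not make success more likely. Even on the line, and even with $k$-means++ seeding, a fixed accuracy can require exponentially many restarts in $k$ (Section 5). The other traditional remedy is to add noise, so that a single run can climb out of a bad region [19, 20]. Whether this works depends on a quantity that [21] leaves open: the height of the boundary of a region that contains only bad solutions.

In this paper we bound that height in every fixed dimension. Let $\mathrm{OPT}_j$ be the optimal cost with $j$ centers, let $\mathrm{OPT}=\mathrm{OPT}_k$, and define

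$$\lambda=\min\Big\{\mathrm{OPT},\ \min_{1\le j<k}\frac{\mathrm{OPT}_{k-j}}{j}\Big\}.\tag{1}$$

Then $\mathrm{OPT}/k\le\lambda\le\mathrm{OPT}$, and $\lambda=O(\mathrm{OPT}/k)$ if $\mathrm{OPT}_{\lceil k/2\rceil}=O(\mathrm{OPT})$. We prove two results, with constants that depend only on $d$ and $\epsilon$.

The first result (Theorem 1) says that bad regions are shallow. If a center set is not $(1+\epsilon)$-optimal after one iteration, a continuous movement of constantly many centers gains $\Omega(\lambda)$ and climbs only $O(\lambda)$. The same scale $\lambda$ serves for every center set, however bad, and the order of the climb cannot be improved in general.

The second result (Theorem 2) says that noise therefore suffices. On $n$ points in $\{0,\dots,\Delta\}^d$, simulated annealing with single grid steps finds a $(1+\epsilon)$-approximation with probability at least $1-1/n$, in expected time $(n\Delta)^{O(1)}$. The number $k$ is part of the input, so the exact problem is NP-hard already in the plane [16].

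To our knowledge, this is the first worst-case polynomial-time approximation guarantee for annealing with small center movements on $k$-means. The known local search schemes [6, 9] make many centers jump to new places at once. Our running time does not compete with the fastest approximation schemes [5]. The contribution is a guarantee for a generic heuristic, together with the property of the cost function that explains it.

Section 2 fixes notation and outlines the argument. Section 3 bounds the depth of bad regions, and Section 4 analyzes annealing. Section 5 gives examples, Section 6 discusses earlier work, and Section 7 concludes.

## 2 Problem and Intuition

The data set $P$ is a multiset of $n$ points in $\mathbb R^d$. We assume that $k\ge2$ and that $P$ has more than $k$ distinct points, so $\mathrm{OPT}>0$. A center set is a tuple $M=(m_1,\dots,m_k)$, in which positions may repeat. We write $D(p,M)$ for the distance from $p$ to the nearest center, $C(M,L)=\sum_{p\in L}D(p,M)^2$ for the cost on $L\subseteq P$, and $C(M)=C(M,P)$. The same notation is used for any number of centers. The mean of $L$ is $c(L)$. The following identity is standard.

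**Lemma 1** *For nonempty $L$ and any point $z$, $C(z,L)=C(c(L),L)+|L|\,\|z-c(L)\|^2$.*

### 2.1 K-Means Algorithm and Maximal Regions

Assign each point to a nearest center of $M$, breaking ties arbitrarily. Let $L_i$ be the cluster of $m_i$ and let $n_i=|L_i|$. A $k$-means iteration moves each center with a nonempty cluster to $c(L_i)$. The new cost is at most

$$C^+(M)=\sum_{i:\,n_i>0}C(c(L_i),L_i)\le C(M).$$

By a *local optimum* we mean a local minimum of $C$. At a local optimum, $C^+(M)=C(M)$.

A closed set $R\subseteq\mathbb R^{kd}$ containing $M$ is a *maximal region* for $M$ if every center set on its boundary costs more than $C(M)$. On the segment from $M$ to the next iterate the cost is at most $C(M)$ [21, Lemma 2]. Hence the run from $M$ stays in $R$ [21, Theorem 1].

### 2.2 Escaping from Local Optimums

Fix $0<\epsilon\le1$ and put $\eta=\epsilon/100$ and $\delta=\eta^3/36$. Let $r\ge1/\delta$ be the integer given by Lemma 8 below, which depends only on $d$ and $\delta$. Define

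$$b=2r^2,\quad \kappa=\Big(\frac{2056\,d^2}{\eta}\Big)^2,\quad \tau=\frac{\eta^3\lambda}{18},\quad g=(2\kappa+2)\lambda,\quad H=137\,d^2bg .\tag{2}$$

Thus $b$, $\tau/\lambda$ and $H/\lambda$ depend only on $d$ and $\epsilon$.

An *escape* from $M$ is a continuous path of center sets, starting at $M$, such that

1. at most $b$ of the centers move;
2. the cost never exceeds $C(M)+H$;
3. the final cost is at most $C(M)-\tau$.

We call $M$ *stuck* if it has no escape. Our goal is to show that a stuck $M$ has $C^+(M)\le(1+\epsilon)\mathrm{OPT}$.

The argument has three steps. First, a stuck center set either nearly coincides with an optimal one or has a spare center, one whose removal costs $O(\lambda)$. Second, the spare center can travel anywhere cheaply, so no position can be worth more than $O(\lambda)$ to it. This forces every improving swap of $b$ centers to be realizable by a low continuous path. Third, a center set that no such swap improves by $\tau$ is nearly optimal after one iteration.

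The third step needs care. The usual analysis of swaps loses $k\tau$, which may be far larger than $\mathrm{OPT}$. We show that only the misplaced centers contribute to the loss, and that definition (1) limits their number.

## 3 Maximal Region and Its Depth

Fix an optimal center set $M^*$. Its centers are distinct, and each $o\in M^*$ is the mean of its nonempty cluster $L_o^*$. Let $s(o)$ be the distance from $o$ to the nearest other optimal center. The *ball of $o$* is the closed ball of radius $s(o)/3$ around $o$. These $k$ balls are disjoint.

We say that $o$ is *matched* if its ball contains exactly one center of $M$, counted with multiplicity, and that center is within $\eta s(o)$ of $o$. That center of $M$ is then also called matched.

### 3.1 Finding a Spare Center

**Lemma 2** *If $M$ is stuck, then $n_i\|m_i-c(L_i)\|^2\le\tau$ for each nonempty cluster. Moreover, for every $i$ and every vector $v$,*

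$$C(m_i+v,L_i)\le C(m_i,L_i)+2n_i\|v\|^2+\tau.\tag{3}$$

*Proof:* If the first claim failed, Lemma 1 would show that moving $m_i$ straight to $c(L_i)$ is an escape. For a nonempty cluster, the change of cost in (3) equals $n_i\|v\|^2+2n_i\langle v,m_i-c(L_i)\rangle$. This is at most $2n_i\|v\|^2+n_i\|m_i-c(L_i)\|^2$. For an empty cluster (3) is trivial. $\square$

Let $s_i$ be the distance from $m_i$ to the nearest other center of $M$. We call $m_i$ *spare* if $n_is_i^2\le\kappa\lambda$.

To find a spare center we compare $M$ with a reference set $O$ of centers. Give each $o\in O$ one *owner*, a center of $M$ nearest to it. For $p\in P$, fix a nearest point $o(p)\in O$ and let $a_p=\|p-o(p)\|$. A point $p\in L_i$ is *foreign* if $m_i$ does not own $o(p)$.

The next lemma weighs the quadratic cost of moving a center against the saving from reassigned points. The same comparison is used in [21, Lemma 4] to construct a maximal region. We use it to leave one.

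**Lemma 3** *Suppose that $M$ is stuck, $m_i$ is not spare, and $C(O,L_i)\le\lambda$. Then fewer than $n_i/4$ points of $L_i$ are foreign.*

*Proof:* Let $\rho=\sqrt{\lambda/n_i}$, so that $s_i>\sqrt\kappa\,\rho$. At most $n_i/16$ points of $L_i$ have $a_p>4\rho$. If the claim fails, at least $n_i/8$ points are foreign and have $a_p\le4\rho$.

Take such a point $p$. Put $u=p-m_i$ and let $m_l$ own $o(p)$. Then

$$\|p-m_l\|\le a_p+\|o(p)-m_i\|\le\|u\|+8\rho .$$

Hence $s_i\le2\|u\|+8\rho$, which gives $\|u\|\ge s_i/4$.

One of the $2d$ signed coordinate directions, say $e$, satisfies $\langle e,u\rangle\le-\|u\|/\sqrt d$ for at least $n_i/(16d)$ of these points. Move $m_i$ straight to $m_i+v$, where $v=16\sqrt d\,\rho\,e$. By (3), with the assignment held fixed, the cost rises by at most $512d\lambda+\tau\le513d\lambda\le H$ throughout.

At the end, reassigning one of the selected points to its $m_l$ saves at least

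$$\big(\|u\|^2+32\rho\|u\|+256d\rho^2\big)-(\|u\|+8\rho)^2\ge16\rho\|u\|\ge4\rho s_i .$$

The total saving is at least $n_i\rho s_i/(4d)>\sqrt\kappa\,\lambda/(4d)\ge514d\lambda$. The final cost is thus below $C(M)-\tau$, so the movement is an escape, a contradiction. $\square$

**Lemma 4** *If $M$ is stuck, then either some center is spare or every optimal center is matched.*

*Proof:* Suppose that no center is spare. In particular, all clusters are nonempty.

If $\lambda=\mathrm{OPT}_{k-j}/j$ for some $j$, let $O$ be optimal for $k-j$ centers. At least $j$ centers of $M$ own nothing, and one of them has $C(O,L_i)\le\lambda$. All of its points are foreign, contradicting Lemma 3.

Hence $\lambda=\mathrm{OPT}$. Take $O=M^*$. Lemma 3 now applies to every $i$, so each $m_i$ owns at least one optimal center. It therefore owns exactly one, which we call $o_i$. Put $w_i=\|m_i-o_i\|$, and call $i$ *far* if $w_i>s_i/4$.

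Let $p\in L_i$ be foreign, with $o(p)=o_l$. Then $\|p-m_i\|\le\|p-m_l\|\le a_p+w_l$. If $l$ is not far, then

$$s_l\le\|m_l-m_i\|\le2(a_p+w_l)\le2a_p+s_l/2 .$$

In that case $w_l\le s_l/4\le a_p$, and so $\|p-m_i\|\le2a_p$.

Now let $i$ be any index such that $w_l\le w_i$ for all far $l$. Every foreign $p\in L_i$ then has $\|p-m_i\|\le2a_p+w_i$. Let $f<n_i/4$ be the number of these points. We have

$$(n_i-f)(o_i-m_i)=\sum_{p\in L_i}(p-m_i)-\sum_{\substack{p\in L_i\\ \text{not foreign}}}(p-o_i)-\sum_{\substack{p\in L_i\\ \text{foreign}}}(p-m_i).$$

The first sum has norm at most $\sqrt{n_i\lambda}$ by Lemma 2. Also $\sum_{p\in L_i}a_p\le\sqrt{n_i\lambda}$ by Cauchy–Schwarz. Therefore $(n_i-2f)w_i\le3\sqrt{n_i\lambda}$, and

$$w_i\le6\sqrt{\lambda/n_i}<6s_i/\sqrt\kappa\le\eta s_i/2.\tag{4}$$

If there were a far index, (4) would apply to the far index with the largest $w_i$, which is impossible. So there is none, and (4) holds for every $i$.

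For $l\ne i$ it follows that $\|o_i-o_l\|\ge(1-\eta)\|m_i-m_l\|\ge s_i/2$. Hence $w_i\le\eta s(o_i)$. Each of the $k$ disjoint balls thus contains its own $m_i$ and no other center. $\square$

### 3.2 Swaps by Continuous Movement

**Lemma 5** *If $M$ is stuck and has a spare center, then $C(M)-C(M\cup\{y\})\le g$ for every $y\in\mathbb R^d$.*

*Proof:* Let $m_i$ be spare, and let $M^-$ be $M$ without it. Sending $L_i$ to the center nearest to $m_i$ and using (3) gives $C(M^-)-C(M)\le2\kappa\lambda+\tau\le H$.

Move $m_i$ straight to $y$. The cost never exceeds $C(M^-)$. Adding $y$ saves each point at least as much in $M^-$ as in $M$. So the final cost is at most

$$C(M)+2\kappa\lambda+\tau-\big(C(M)-C(M\cup\{y\})\big).$$

If the claim failed, this movement would be an escape. $\square$

A *swap* replaces at most $b$ centers by equally many arbitrary points. One spare center is enough to control all swaps.

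**Lemma 6** *If $M$ is stuck and has a spare center, then every $M'$ obtained from $M$ by a swap has $C(M')>C(M)-\tau$.*

*Proof:* Suppose that $C(M')\le C(M)-\tau$. Let $X$ be the set of replaced indices, and let $t_i=D(m_i,M')$ for $i\in X$. We first show that

$$\sum_{i\in X}n_it_i^2\le68\,d^2bg.\tag{5}$$

Suppose that at least half of $L_i$ lies at distance at least $t_i/4$ from $m_i$. Put $\alpha=t_i/(4\sqrt d)$. Some signed coordinate direction $e$ has $\langle e,p-m_i\rangle\ge\alpha$ for at least $n_i/(4d)$ points of $L_i$. Adding the center $m_i+\alpha e$ saves at least $\alpha^2$ on each of them. Lemma 5 gives $n_it_i^2\le64d^2g$.

For every other $i\in X$, at least half of $L_i$ lies within $t_i/4$ of $m_i$. These points are at distance at least $3t_i/4$ from $M'$, so together they lose at least $n_it_i^2/4$ in the swap. By Lemma 5, the points that gain from the swap gain at most $bg$ in total. Since $C(M')\le C(M)$, the losses also total at most $bg$. These indices thus contribute at most $4bg$, which proves (5).

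Next we build a path on which, at all times and for each $i\in X$, some center is within $t_i$ of the original position $m_i$. We describe it backwards, from $M'$ to $M$. Regard the new centers as tokens, and the positions $m_i$ with $i\in X$ as targets. Each target points to one nearest center of $M'$.

There are always as many unmoved tokens as unfilled targets. So at most one unfilled target points to some unmoved token. If exactly one does, slide the token straight to that target. If none does, move the token straight to any unfilled target. The token then stays there, and we repeat. At every moment, each target is filled, or points to a center that has not moved, or points to a token sliding towards it. This is the required property.

Along the path, serve $L_i$ by a center within $t_i$ of $m_i$ for $i\in X$, and leave the other clusters alone. By (3) and (5), the cost is at most $C(M)+136d^2bg+b\tau\le C(M)+H$. Read forwards, the path leads from $M$ to a reordering of $M'$. It is an escape, a contradiction. $\square$

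### 3.3 Dividing the Space

We need to break a large change of centers into swaps. The next two lemmas are forms of the Voronoi separator of Bhattiprolu and Har-Peled [3] and of its recursive use by Cohen-Addad, Klein and Mathieu [6]. We prove the exact forms that we use. In this subsection, $O(\cdot)$ hides constants that depend on $d$. Put $\beta=1/(3^d+1)$.

**Lemma 7** *Let $V$ be a set of $v>1/\beta$ distinct points. There is a closed cube $Q$ whose boundary misses $V$ and which has at least $\beta v$ points of $V$ on each side, together with a set $Z\subseteq\partial Q$ of $O(v^{1-1/d})$ points such that $D(y,Z)\le D(y,V)$ for all $y\in\partial Q$.*

*Proof:* Take a smallest axis-parallel cube that contains at least $\beta v$ points, and let $\rho>0$ be its half-side. The concentric cube of half-side $2\rho$ is covered by $3^d$ cubes of half-side $2\rho/3$. It therefore contains at most $3^d\beta v=(1-\beta)v$ points. Let $Q$ be the concentric cube whose half-side is uniform in $[\rho,2\rho]$. Almost surely $\partial Q$ misses $V$.

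Let $m=\lceil v^{1/d}\rceil$, and divide each facet of $Q$ into $m^{d-1}$ equal cubical pieces. While a piece has diameter larger than its distance to $V$, split it into $2^{d-1}$ equal pieces. Let $Z$ contain one point from each final piece. This gives the distance property.

A given $u\in V$ can cause only $O(1)$ splits at depth $j$. It causes any only if it lies within $O(\rho2^{-j}/m)$ of $\partial Q$, which has probability $O(2^{-j}/m)$. The expected size of $Z$ is therefore $O(m^{d-1}+v/m)=O(v^{1-1/d})$. $\square$

**Lemma 8** *There is an integer $r=O(\delta^{-d})$, with $r\ge1/\delta$, such that the following holds. Every finite set $U\subseteq\mathbb R^d$ has a partition into possibly empty parts $U_l$, with finite sets $Z_l$ and an index $l(p)$ for each $p\in\mathbb R^d$, such that*

*(a) $|U_l|+|Z_l|\le r$ for each $l$, and $\sum_l|Z_l|\le\delta|U|$;*

*(b) if $u\in U_l$ and $l\ne l(p)$, then both $D(p,Z_l)$ and $D(p,Z_{l(p)})$ are at most $\|p-u\|$.*

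*Proof:* We build a binary tree. Each node carries a point set $V$ and a closed territory $\Omega$, and the root carries $(U,\mathbb R^d)$. If $|V|>r$, apply Lemma 7 and create the children

$$\big((V\cap Q)\cup Z,\ \Omega\cap Q\big)\quad\text{and}\quad\big((V\setminus Q)\cup Z,\ \Omega\setminus\operatorname{int}Q\big).$$

We call $\partial Q$ the *cut* of the node and the added points its *portals*.

For large $r$, each child of a node of size $v$ has size at most $(1-\beta/2)v$. The two sizes sum to $v(1+O(v^{-1/d}))$. Sizes fall geometrically along each branch, so the leaves have total size at most $|U|\exp(O(r^{-1/d}))$. This is at most $(1+\delta)|U|$ for a suitable $r=O(\delta^{-d})$.

At leaf $l$, let $U_l$ be the original points, $Z_l$ the portals, and $\Omega_l$ the territory. This gives (a). Choose $l(p)$ so that $p\in\Omega_{l(p)}$.

For (b), we claim that if $Z$ is the portal set created at an ancestor of leaf $l$, then

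$$D(y,Z_l)\le D(y,Z)\quad\text{for all }y\in\Omega_l.\tag{6}$$

To see this, follow a portal $z$ nearest to $y$ down towards $l$. If $z$ is lost at a later cut, the segment $yz$ meets that cut at some point $y'$. By Lemma 7, a new portal lies within $\|y'-z\|$ of $y'$. It is within $\|y-z\|$ of $y$, and we follow it instead.

Now let $u\in U_l$ with $l\ne l(p)$. The segment $pu$ meets the cut at the last common ancestor of the two leaves, and $u$ belongs to the point set of that ancestor. So one of its portals is within $\|p-u\|$ of $p$. By (6), $D(p,Z_{l(p)})\le\|p-u\|$.

For the other inequality, walk from $u$ to $p$, and let $y$ be the first point that lies on the cut of an ancestor of $l$. Then $y\in\Omega_l$, and that ancestor has a portal within $\|y-u\|$ of $y$. By (6), $D(p,Z_l)\le\|p-y\|+\|y-u\|=\|p-u\|$. $\square$

**Lemma 9** *Suppose that no swap lowers $C(M)$ by more than $\tau$. Let $F$ consist of $k-q$ centers of $M$, where $q\ge1$. Let $Y$ be a set of points with either $|Y|=q\le b$ or $|Y|\le(1-2\delta)q$. Then*

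$$C(M)\le C(F\cup Y)+q\tau .$$

*Proof:* In the first case $F\cup Y$ is obtained by a single swap. In the second case, choose one center at each distinct position of the $q$ centers outside $F$, and call this set $X$. Apply Lemma 8 to $U=X\cup Y$, which has at most $2q$ points.

Form the following *items*. Item $l$ removes $X\cap U_l$ and adds $Y\cap U_l$ and $Z_l$. Each of the $q-|X|$ duplicate centers gives an item that only removes that center. The *balance* of an item is the number of centers removed minus the number added. Balances lie in $[-r,r]$, and their sum is $q-|Y|-\sum_l|Z_l|\ge0$. Make the sum zero by including items that each add one arbitrary point.

Partition the items into minimal nonempty groups of balance zero. Each group has at most $2r$ items. Indeed, a group with more than one item has no item of balance zero. Order it by taking a positive item when the partial sum is at most zero, and a negative item otherwise. The partial sums lie in $(-r,r]$, and by minimality those after the first, second, …, last item are distinct. Each group $\Gamma$ thus defines a swap $M_\Gamma$ of at most $2r^2=b$ centers.

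Fix a point $p$ and a group $\Gamma$.

- If $\Gamma$ contains item $l(p)$, then $D(p,M_\Gamma)\le D(p,F\cup Y)$. The set $F$ is kept, and by Lemma 8(b) each $y\in Y$ is either added or no closer to $p$ than $Z_{l(p)}$.
- Otherwise $D(p,M_\Gamma)\le D(p,M)$. If a position $u\in U_l$ is vacated, then $l\ne l(p)$, and the added set $Z_l$ is at least as close to $p$.

Summing over points and groups gives

$$\sum_\Gamma\big(C(M_\Gamma)-C(M)\big)\le C(F\cup Y)-C(M).$$

At most $q$ groups remove any center, and each of them contributes at least $-\tau$. The other groups contribute zero. $\square$

### 3.4 Bounding the Depth

**Theorem 1** *Let $d\ge1$ and $0<\epsilon\le1$. Let $k\ge2$, let $P\subseteq\mathbb R^d$ have more than $k$ distinct points, and define $b,\tau,H$ by (1) and (2). If $C^+(M)>(1+\epsilon)\mathrm{OPT}$, then there is a continuous path from $M$ that moves at most $b$ centers, never costs more than $C(M)+H$, and ends with cost at most $C(M)-\tau$. For fixed $d$,*

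$$b=O(\epsilon^{-6d}),\qquad H=O(\epsilon^{-6d-2})\,\lambda,\qquad \tau=\Theta(\epsilon^3)\,\lambda .$$

*Proof:* We assume that $M$ is stuck and bound $C^+(M)$. Let $F$ be the set of matched centers of $M$, and let $q=k-|F|$.

The *core* of a matched $o$ consists of the data points within $s(o)/8$ of $o$. The unique nearest optimal center of a core point is $o$. Its unique nearest center in $M$ is the one matched to $o$, because $1/8+\eta<1/3-1/8$. Let $P'$ be the set of points in no core, and put

$$W=C(M,P'),\qquad W^*=C(M^*,P')\le\mathrm{OPT}.$$

If $p\in P'$ and $m$ is matched to $o$, then $\|m-o\|\le8\eta\|p-o\|$. Hence

$$(1-8\eta)\|p-o\|\le\|p-m\|\le(1+8\eta)\|p-o\|.\tag{7}$$

*Step 1: the number of unmatched centers.* Suppose that $q>0$. Call $o\in M^*$ *exposed* if $D(o,M)>\eta s(o)$. An unmatched optimal center is exposed or has at least two centers in its ball. There are $k$ centers and $k$ disjoint balls, so there are at least as many empty balls as balls with two or more centers. The center of an empty ball is exposed. Thus at least $q/2$ optimal centers are exposed.

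Join each optimal center to one nearest other optimal center. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. Hence there is a set $I$ of at least $q/6$ exposed centers whose chosen neighbors all lie outside $I$.

Deleting $o\in I$ and sending $L^*_o$ to its neighbor adds $|L^*_o|s(o)^2$ to the cost, by Lemma 1. Also $L_o^*\subseteq P'$, and $\eta s(o)\le\|p-o\|+D(p,M)$ for each $p\in L^*_o$. Therefore

$$\sum_{o\in I}|L_o^*|\,s(o)^2\le2\eta^{-2}(\mathrm{OPT}+W).\tag{8}$$

Deleting all of $I$ and using (1) gives $\lambda q/6\le\mathrm{OPT}_{k-|I|}\le3\eta^{-2}(\mathrm{OPT}+W)$. By the choice of $\tau$,

$$q\tau\le\eta(\mathrm{OPT}+W).\tag{9}$$

This also holds when $q=0$.

*Step 2: comparison with the optimum.* If $q\le b$, let $J$ be empty. Otherwise $q>1/\delta$, and we let $J$ consist of the $\lceil2\delta q\rceil\le3\delta q$ members of $I$ with the smallest terms in (8). They make up at most an $18\delta$ fraction of $I$. In both cases,

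$$C(M^*\setminus J,P')\le W^*+\eta(\mathrm{OPT}+W).$$

Let $Y$ be the set of unmatched optimal centers outside $J$. We have $C(M)\le C(F\cup Y)+q\tau$. This is trivial if $q=0$. If $q>0$, Lemma 4 gives a spare center, and Lemmas 6 and 9 apply.

Core points cost no more in $F\cup Y$ than in $M$. On $P'$, inequality (7) gives $C(F\cup Y,P')\le(1+8\eta)^2C(M^*\setminus J,P')$. Together with (9),

$$W\le(1+8\eta)^2\big(W^*+\eta(\mathrm{OPT}+W)\big)+\eta(\mathrm{OPT}+W).$$

Since $\eta\le1/100$, this implies $W\le W^*+17\eta\,\mathrm{OPT}+2.2\,\eta(\mathrm{OPT}+W)$. It follows first that $W\le2\,\mathrm{OPT}$, and then that $W\le W^*+24\eta\,\mathrm{OPT}$.

*Step 3: one iteration.* Keep the clusters of $M$, but replace each matched center by its optimal center. By Lemma 1, the resulting cost is at least $C^+(M)$. The core points now pay $\mathrm{OPT}-W^*$ in total. By (7), the other points pay at most $(1-8\eta)^{-2}W\le(1+19\eta)W$. Hence

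$$C^+(M)\le\mathrm{OPT}-W^*+W+38\eta\,\mathrm{OPT}\le(1+62\eta)\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.\qquad\square$$

**Corollary 1** *Under the assumptions of Theorem 1, every center set $M$ is joined to one of cost at most $(1+\epsilon)\mathrm{OPT}$ by a continuous path of cost at most $C(M)+H$.*

*Proof:* Follow escapes for as long as one exists. Each gains at least $\tau$, so this process ends at a stuck center set. Finish with the segment of one $k$-means iteration. $\square$

The corollary limits pruning by maximal regions. Let $R$ be a bounded maximal region for $M$, and suppose that the run from $M$ will still gain at least $H$. The path of Corollary 1 from the end of the run never costs more than $C(M)$, so it stays in $R$. The minimum of $C$ on $R$ is then a local optimum of cost at most $(1+\epsilon)\mathrm{OPT}$. A bound valid for all local optimums in $R$ can therefore exceed $(1+\epsilon)\mathrm{OPT}$ only when the run has less than $H$ left to gain.

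## 4 Algorithms

In this section $P\subseteq\{0,\dots,\Delta\}^d$. Some cluster must contain two distinct points, so $\mathrm{OPT}\ge1/2$ and $\tau\ge\eta^3/(36k)$. The centers are kept on the grid in $[0,\Delta]^d$ with step

$$h=1/\lceil288\,knd\Delta/\eta^3\rceil .$$

This grid has $N=(\Delta/h+1)^d$ points. A *state* is a $k$-tuple of grid points. Two states are *neighbors* if they differ by $h$ in one coordinate of one center and agree elsewhere. A state $M$ is *bad* if $C^+(M)>(1+\epsilon)\mathrm{OPT}$, with ties broken by a fixed rule.

### 4.1 Noisy Iteration Algorithm

Algorithm 1 is the Metropolis rule at temperature $T$, run for a geometric number of steps.

---

**Algorithm 1 NoisyIterate** (data set $P$, state $M$, temperature $T$, length $\Lambda$)

1: With probability $1/\Lambda$, return $M$
2: Choose a center, a coordinate and a sign uniformly at random
3: Let $M'$ be $M$ with that coordinate changed by $\pm h$
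4: If $M'$ is a state, replace $M$ by $M'$ with probability $\min\{1,e^{(C(M)-C(M'))/T}\}$
5: Go to line 1

---

**Lemma 10** *From every bad state $M$ there is a simple path of neighboring states that moves at most $b$ centers, never costs more than $C(M)+2H$, and ends with cost at most $C(M)-\tau/2$.*

*Proof:* Take the path of Theorem 1 and project every center onto $[0,\Delta]^d$. This does not increase its distance to any data point. Sample the path so that consecutive samples differ by less than $h$ in every coordinate, and round each sample down to the grid. Join consecutive rounded samples by changing one coordinate at a time.

Each resulting state is within $2h$ of a sample in every coordinate. Its cost therefore differs from the cost of that sample by at most $4nd\Delta h\le\tau/2\le H$. Centers that did not move stay fixed. Finally, remove any loops. $\square$

The number of states is exponential in $k$, and we do not prove that the chain mixes. We use only that its net probability flow becomes small. This is the idea of local stationarity of Liu, Mohanty, Raghavendra, Rajaraman and Wu [14].

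Put $A=(kN)^b$ and $T^*=\tau/(2\ln(2nA))$.

**Lemma 11** *There is a constant $a=a(d,\epsilon)$ with the following property. If $T^*/2\le T\le T^*$ and $\Lambda\ge(n\Delta)^a$, then from any initial state Algorithm 1 returns a bad state with probability at most $1/n$.*

*Proof:* Let $K$ be the transition matrix of lines 2–4. It is irreducible, and it is reversible for the distribution $\pi(x)\propto e^{-C(x)/T}$. For neighbors $x,y$,

$$\pi(x)K(x,y)=\frac{\min\{\pi(x),\pi(y)\}}{2kd}.\tag{10}$$

Let $\theta=1/\Lambda\le1/2$. Let $\mu_0$ be the initial distribution and $\mu$ the distribution of the output. Then $\mu=\theta\mu_0+(1-\theta)\mu K$, and $\mu$ is positive everywhere. Put $f=\mu/\pi$ and $\Phi(x,y)=\mu(x)K(x,y)$. By reversibility,

$$\sum_{x,y}\Phi(x,y)\ln\frac{\Phi(x,y)}{\Phi(y,x)}=\sum_x(\mu-\mu K)(x)\ln f(x)=\frac{\theta}{1-\theta}\sum_x(\mu_0-\mu)(x)\ln f(x).$$

We have $\sum_x\mu(x)\ln f(x)\ge0$ and $\ln f\le\ln(1/\pi_{\min})$. So the right side is at most $2\theta\ln(1/\pi_{\min})$. Pinsker's inequality, applied to $\Phi$ and its transpose, gives

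$$\sum_{x,y}|\Phi(x,y)-\Phi(y,x)|\le2\sqrt{\theta\ln(1/\pi_{\min})}.\tag{11}$$

Let $x$ be bad, and let its path from Lemma 10 end at $x'$. Every state $y$ on the path has $\pi(y)\ge e^{-2H/T}\pi(x)$, and $\pi(x)\le e^{-\tau/(2T)}\pi(x')$. For each step $(y,z)$ of the path, $\Phi(y,z)-\Phi(z,y)=\pi(y)K(y,z)(f(y)-f(z))$. Telescoping $f$ along the path and using (10), we get

$$\mu(x)\le e^{-\tau/(2T)}\mu(x')+2kd\,e^{2H/T}\sum_{(y,z)\text{ on the path}}|\Phi(y,z)-\Phi(z,y)| .$$

A given state lies on the path of $x$ only if it differs from $x$ in at most $b$ centers. Hence each end state and each step is used by at most $A$ bad states. Summing over the bad states and using (11),

$$\mu(\text{bad})\le A\,e^{-\tau/(2T)}+4kd\,A\,e^{2H/T}\sqrt{\theta\ln(1/\pi_{\min})}.$$

The first term is at most $1/(2n)$ because $T\le T^*$. Since $T\ge T^*/2$,

$$e^{2H/T}\le(2nA)^{8H/\tau},\qquad \ln(1/\pi_{\min})\le k\ln N+nd\Delta^2/T .$$

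The numbers $b$ and $H/\tau$ depend only on $d$ and $\epsilon$. Also $k<n$ and $\tau\ge\eta^3/(36k)$. So $A$ and both displayed quantities are polynomial in $n\Delta$. A sufficiently large $a$ makes the second term at most $1/(2n)$. $\square$

### 4.2 Annealed K-Means Algorithm

The temperature $T^*$ depends on $\lambda$, which is unknown. Geometric cooling passes within a factor of two of it.

---

**Algorithm 2 Annealed $k$-means algorithm** (data set $P$, $k$, length $\Lambda$)

1: Let $M$ be any state, and set $T=nd\Delta^2$
2: **while** $T\ge1/\Lambda$ **do**
3: &emsp; $M=\text{NoisyIterate}(P,M,T,\Lambda)$
4: &emsp; Apply one $k$-means iteration to a copy of $M$ and record the result
5: &emsp; $T=T/2$
6: **end while**
7: Return the recorded center set of smallest cost

---

**Theorem 2** *For every $d\ge1$ and $0<\epsilon\le1$ there is a constant $a$ with the following property. Let $k\ge2$, and let $P$ consist of $n$ points of $\{0,\dots,\Delta\}^d$, more than $k$ of them distinct. From any initial state, Algorithm 2 with $\Lambda=(n\Delta)^a$ returns $k$ centers of cost at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $1-1/n$. For fixed $d$ and $\epsilon$, its expected running time is polynomial in $n$ and $\Delta$.*

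*Proof:* Take $a$ from Lemma 11, increased if necessary so that $1/\Lambda\le T^*/2$. Since $T^*\le\lambda\le nd\Delta^2$, one pass through the loop has $T^*/2\le T\le T^*$. Lemma 11 applies to that pass, whatever happened before it. With probability at least $1-1/n$, it records a center set of cost at most $C^+(M)\le(1+\epsilon)\mathrm{OPT}$.

There are $O(\log(nd\Delta^2\Lambda))$ passes. Each has fewer than $\Lambda$ steps in expectation, and a step takes $O(nkd)$ arithmetic operations. $\square$

For fixed $d$, the proof gives $a=O(\epsilon^{-12d-6})$. Lemma 11 allows any initial state, so the state may be changed freely between passes. For example, one may run further $k$-means iterations and round the result to the grid.

### 4.3 Removing the Dependence on the Range

A standard preprocessing step makes $\Delta$ polynomial for arbitrary input. Let $\epsilon\le1/10$. Farthest-first traversal [10] finds a number $\rho$, together with $k$ centers that cover $P$ within distance $\rho$ and $k+1$ points that are pairwise at least $\rho$ apart. Hence $\rho^2/2\le\mathrm{OPT}\le n\rho^2$.

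In each coordinate, shorten every gap between consecutive values that exceeds $3\sqrt n\,\rho$ to that length. A cluster that spans such a gap costs more than $4\,\mathrm{OPT}$ both before and after the change. All other clusters keep their cost.

Now round the coordinates to multiples of $\epsilon\rho/\sqrt{2nd}$. The square root of the cost of a partition is the norm of an orthogonal projection of the data. It therefore changes by at most $\epsilon\rho/\sqrt2\le\epsilon\sqrt{\mathrm{OPT}}$. After translating and scaling, the data are integers with $\Delta=O(n^2\sqrt d/\epsilon)$.

A $(1+\epsilon)$-optimal partition of the new data costs at most $((1+\epsilon)^{3/2}+\epsilon)^2\,\mathrm{OPT}\le(1+7\epsilon)\mathrm{OPT}$ on the original data. With this preprocessing, Algorithm 2 is a randomized polynomial-time approximation scheme for $k$-means in every fixed dimension.

## 5 Examples

We report no experiments. One family of data sets shows both that the scale $\lambda$ is needed and that restarts do not give the guarantee of Theorem 2.

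Let $t$ be even. On the line, place $t$ *narrow* pairs of points at distance 1 and $t$ *wide* pairs at distance 2, with different pairs at least $10\cdot2^t$ apart. Let $k=3t$. An optimal solution uses two centers on each wide pair and one on each narrow pair, so $\mathrm{OPT}=t/2$. Using one center per pair costs $5t/2$, so $\lambda\le5/2$.

### 5.1 Depth of Order $\lambda$

Let $M$ have a center at each point of each narrow pair and at the midpoint of each wide pair. Its cost is $2t=4\,\mathrm{OPT}$.

As long as every displacement $v_i$ has $|v_i|\le1/4$, no assignment changes, and the cost is $C(M)+\sum_in_iv_i^2$. Any continuous path to a cheaper center set must therefore climb by at least $1/16\ge\lambda/40$.

### 5.2 Comparison with Restarts

The $k$-means++ rule [1] draws each new center from the data, with probability proportional to its squared distance from the earlier centers. Except with probability at most $t^24^{-t}$, the first $2t$ draws fall in different pairs.

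Before each of the next $t/2$ draws, at least $t/2$ narrow pairs still have only one center, and the total weight is at most $5t$. Each such draw therefore falls in a narrow pair with conditional probability at least $1/10$. By the Chernoff bound, at least $t/40$ narrow pairs receive two centers, except with probability at most $e^{-t/160}$.

The $k$-means iterations then move no center to another pair. If $x$ narrow pairs have two centers, the final cost is $t/2+3x/2$, which is at least $1.075\,\mathrm{OPT}$. So $e^{\Omega(k)}$ restarts are needed to reach $1.07\,\mathrm{OPT}$ with constant probability, however well the failed runs are pruned. Algorithm 2, with the preprocessing of Section 4.3, reaches that cost in expected polynomial time. Brunsch and Röglin [4] give a stronger failure of the seeding step in high dimension.

## 6 Related Work

Maximal regions, and the continuous view of a $k$-means run on which they rest, are due to Zhang, Dai and Tung [21]. Qian, Zhang and Chen [17] describe the local optimums of $k$-means for separated mixture models. Dicks and Wales [7] compute barriers between local optimums numerically and find that most are small on their data sets. Theorem 1 gives an upper bound on the barrier around a bad solution that holds for all data in a fixed dimension.

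Kanungo et al. [12] prove a $(9+\epsilon)$-approximation for local search by swaps, and our notion of owner comes from that line of work. Cohen-Addad, Klein and Mathieu [6] and Friggstad, Rezapour and Salavatipour [9] prove that swaps of constantly many centers give an approximation scheme in fixed dimension. Section 3.3 and the deletion of unmatched optimal centers in Section 3.4 follow the plan of [6], with the separator of [3].

Those analyses compare the two ends of a swap and do not need the cost in between. The new parts here are the scale $\lambda$, the spare center, the realization of swaps by low continuous paths, and the use of the same $\lambda$ to pay for the loss in (9). Much faster approximation schemes exist by other methods [5]. When the dimension is part of the input, some fixed accuracy is NP-hard to achieve [2].

Simulated annealing was introduced by Kirkpatrick, Gelatt and Vecchi [13]. Variants were applied to clustering by Selim and Alsultan [19] and to quantizer design by Zeger, Vaisey and Gersho [20]. Hajek [11] shows that the depth of the local minima governs convergence under slow cooling, but that result gives no polynomial time bound. Polynomial-time approximation schemes by annealing are known for maximum matching [18] and minimum spanning trees [8], both of which can also be solved exactly in polynomial time. Lemma 11 adapts the entropy argument of [14] to paths that climb.

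## 7 Conclusion

In fixed dimension, every $k$-means solution that is not nearly optimal after one iteration can be improved by $\Omega(\lambda)$ after a climb of $O(\lambda)$, with only constantly many centers moving. Because the gain and the climb have the same scale for all solutions, a single temperature suffices to leave every bad region, and simulated annealing is an approximation scheme.

Our exponent is far too large to guide a practical cooling schedule. It remains open whether it can be made independent of $\epsilon$, and whether noise added directly to the $k$-means iteration, without the Metropolis test, gives the same guarantee.
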